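\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\bR{\mathbb{R}}
\newcommand\bC{\mathbb{C}}
\newcommand\bT{\mathbb{T}}
\newcommand\sA{\mathcal{A}}
\newcommand\sC{\mathcal{C}}
\newcommand\sD{\mathcal{D}}
\newcommand\sT{\mathcal{T}}
\newcommand\ii{\mathrm{i}}
\newcommand\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Limits of optimal convex regularization for uniform recovery:\\
delta-convex decoders and two extremal examples}
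\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For 1-sparse vectors in dimension 3, Traonmilin and Vaiter showed that the 1-norm is the best weighted 1-norm, for uniform and for non-uniform recovery alike. We study how much of this picture extends to other closed unions of subspaces of $\bR^n$, with finite coercive convex regularizers. We first prove that some regularizer achieves uniform recovery from $m$ Gaussian measurements with positive probability if and only if some $m\times n$ matrix is inverted on the model by a map whose coordinates are differences of convex functions. For every $n\ge4$ and $\eps>0$, we then construct an infinite union of lines on which one norm recovers each fixed signal from 3 measurements with probability at least $1-\eps$, while every regularizer has probability zero of uniform recovery from $n-1$ measurements. Finally, we show that imposing the symmetries of the model on the regularizer costs nothing for non-uniform recovery, but can cost a factor of order $n$ for uniform recovery. For every odd $n\ge5$, there is a finite, highly coherent dictionary, the orbit of a cyclic group, in which a weighted 1-norm recovers all 1-sparse signals from 4 Gaussian measurements with probability at least $1-\eps$. Every invariant regularizer, including the 1-norm, needs $\Omega(n)$ measurements.
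\end{abstract}

\section{Introduction}
Let an unknown $x_0\in\bR^n$ be observed through
\begin{equation}
 y=Mx_0,
\end{equation}
with $M\in\bR^{m\times n}$ and $m<n$. The unknown lies in a \emph{model} $\Sigma$, which in this article is a closed set that is a union of subspaces, possibly infinitely many. It is estimated by
\begin{equation}\label{eq:min}
 x^*\in\arg\min_{Mx=y}R(x).
\end{equation}
The regularizer $R$ is taken in the class $\sC$ of coercive convex functions $\bR^n\to\bR$. We say that $x_0$ is recovered if it is the only minimizer. The Euclidean and operator norms are written $\|\cdot\|$.

\subsection{Best regularizer for a general model}
Traonmilin and Vaiter~\cite{TV} proposed to choose $R$ by maximizing a \emph{compliance measure} between $R$ and $\Sigma$. Their two basic measures, one uniform and one non-uniform, come from the volume of descent cones. For 1-sparse vectors in $\bR^3$, they found that the $\ell^1$-norm maximizes both among weighted $\ell^1$-norms. They regarded this as an expected effect of symmetry, and suggested applying the method to other models. In~\cite{TVG,TGV}, optimality of the $\ell^1$-norm is proved over all of $\sC$ for measures based on the restricted isometry property (RIP). For the volume measures, these works do not go beyond the three-dimensional case (see~\cite[Section~2.6]{TGV}).

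Three questions arise for a general model. When is the best uniform compliance positive? Is it controlled by the best non-uniform compliance? Can the search be restricted to regularizers that share the symmetries of $\Sigma$? We answer all three. This requires lower bounds for arbitrary convex regularizers, whereas bounds such as those of~\cite{OJFEH} (combinations of given norms) and~\cite{KKMR} (preconditioned $\ell^1$-norms) concern prescribed families.

\subsection{Compliance measures}
We use the symmetrized cones of~\cite{TGV}.

\begin{definition}[Descent cones]
For $R\in\sC$ and $x\in\bR^n$, let
\[
 \sD_R(x):=\{tz: t\ge0,\ R(x+z)\le R(x)\},\qquad \sT_R(x):=\sD_R(x)\cup-\sD_R(x),
\]
and let $\sT_R(\Sigma):=\bigcup_{x\in\Sigma}\sT_R(x)$.
\end{definition}

The cone $\sD_R(x)$ is convex, and $x$ is recovered exactly when $\ker M\cap\sT_R(x)=\{0\}$. For an $m\times n$ matrix $M$ with independent standard Gaussian entries, set
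\begin{align}
 A^U_{\Sigma,m}(R)&:=\mathbb{P}\big(\ker M\cap\sT_R(\Sigma)=\{0\}\big),\\
 A^{NU}_{\Sigma,m}(R)&:=\inf_{x\in\Sigma}\mathbb{P}\big(\ker M\cap\sT_R(x)=\{0\}\big).
\end{align}
These events are Borel because the cones are $\sigma$-compact. Both quantities are non-decreasing in $m$, and $A^U_{\Sigma,m}\le A^{NU}_{\Sigma,m}$. For $m=n-1$ the kernel is a uniformly random line. We then obtain the volume compliance measures, written $A^U_\Sigma$ and $A^{NU}_\Sigma$.

\begin{remark}
The cones of~\cite{TV} are not symmetrized. For a norm, symmetrization leaves $A^U_\Sigma$ unchanged and doubles $1-A^{NU}_\Sigma$.
\end{remark}

We also use the sharp RIP measure of~\cite{TV,TGV},
\[
 \delta^{sharp}_\Sigma(R):=\inf_{M:\,\ker M\cap\sT_R(\Sigma)\ne\{0\}}\delta(M),
 \qquad
 \delta(M):=\sup_{x\in(\Sigma-\Sigma)\setminus\{0\}}\left|\frac{\|Mx\|^2}{\|x\|^2}-1\right|,
\]
where $M$ may have any number of rows.

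\subsection{Main results}
\begin{enumerate}
\item In Section~\ref{sec:dc}, we prove that $\sup_{R\in\sC}A^U_{\Sigma,m}(R)>0$ if and only if some $m\times n$ matrix has a delta-convex decoder on $\Sigma$ (Theorem~\ref{th:dc}).
\item In Section~\ref{sec:gap}, for $n\ge4$ and $\eps>0$, we build an infinite union of lines and a norm $R_0$ with $A^{NU}_{\Sigma,3}(R_0)\ge1-\eps$, while $A^U_\Sigma(R)=0$ for every $R\in\sC$ (Theorem~\ref{th:gap}). Two measurements suffice for stable uniform recovery of this model by a non-convex method. The obstruction therefore appears only when convexity and uniformity are required together.
\item In Section~\ref{sec:sym}, we show that invariant regularizers always suffice for $A^{NU}_{\Sigma,m}$ and $\delta^{sharp}_\Sigma$ (Proposition~\ref{prop:sym}), and that they do not for $A^U_{\Sigma,m}$ (Theorem~\ref{th:sym}). The example consists of the 1-sparse signals of a cyclic dictionary in odd dimension $n\ge5$. Unequal weights reduce the number of measurements from $\Omega(n)$ to 4. For $n=5$, they raise $A^U_\Sigma$ from at most $\eps$ to at least $1-\eps$.
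\end{enumerate}
The proofs are in the Annex.

\section{Models with positive uniform compliance}\label{sec:pos}

\subsection{A characterization}\label{sec:dc}

\begin{definition}[Stable pair]
The pair $(M,R)$ is stable on $\Sigma$ if there is $L<\infty$ such that $\|z\|\le L\|Mz\|$ for all $z\in\sT_R(\Sigma)$.
\end{definition}

This is the usual condition for robustness to noise~\cite[Proposition~2.2]{CRPW}. It is open in $M$: if $\|M'-M\|\le1/(2L)$, then $(M',R)$ is stable with constant $2L$.

\begin{definition}[Delta-convex decoder]
A decoder of $M$ on $\Sigma$ is a map $\Delta:\bR^m\to\bR^n$ with $\Delta(Mx)=x$ for all $x\in\Sigma$. It is delta-convex if each of its coordinates is a difference of two convex functions $\bR^m\to\bR$.
\end{definition}

\begin{theorem}\label{th:dc}
Let $\Sigma\subset\bR^n$ be a model and $1\le m<n$.
\begin{enumerate}
\item[(i)] For a given $M\in\bR^{m\times n}$, there is $R\in\sC$ such that $(M,R)$ is stable on $\Sigma$ if and only if $M$ has a delta-convex decoder on $\Sigma$.
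\item[(ii)] There is $R\in\sC$ with $A^U_{\Sigma,m}(R)>0$ if and only if some $M\in\bR^{m\times n}$ has a delta-convex decoder on $\Sigma$.
\end{enumerate}
\end{theorem}

For unrestricted methods, robust recovery is governed by the lower RIP on $\Sigma-\Sigma$~\cite{Bourrier}, that is, by the existence of a Lipschitz decoder. Theorem~\ref{th:dc} identifies the extra regularity that convexity requires. It is related to the theorem of Zaj\'i\v{c}ek~\cite{Z} that the non-differentiability points of a convex function lie on countably many delta-convex hypersurfaces, and the necessity argument in (i) adapts an idea from that theory. See~\cite{VZ} for delta-convex maps in general.

\subsection{A model that separates the two compliance measures}\label{sec:gap}
We perturb a plane in a different direction on each of infinitely many separated sectors. Fix a function $\chi$ supported in $[0,1]$ that is of class $C^{1,\alpha}$ for every $\alpha<1$ and whose derivative has unbounded variation. For instance, multiply $\sum_{j\ge0}4^{-j}\sin(2^jt)$ by a smooth cutoff equal to 1 on $[1/3,2/3]$. On that interval the derivative is $\sum_j2^{-j}\cos(2^jt)$, which is nowhere differentiable~\cite{Hardy} and so has unbounded variation.

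Let $V=\mathrm{span}(e_1,e_2)$, and let $(v_k)_{k\ge1}$ be unit vectors outside $V$ that are dense in the unit sphere. For $\eta>0$, define
\begin{equation}\label{eq:model}
 F(t)=\eta\sum_{k\ge1}8^{-k}\chi(2^{k+2}t-4)\,v_k,\qquad
 \Sigma=\bR e_2\cup\bigcup_{t\in\bR}\bR\big(e_1+te_2+F(t)\big).
\end{equation}
The $k$-th term of $F$ is supported in $I_k=[2^{-k},\frac54 2^{-k}]$. For each fixed $\alpha<1$, the $C^{1,\alpha}$ norm of $F$ is $O(\eta)$.

\begin{theorem}\label{th:gap}
Let $n\ge4$ and $0<\eps<1$. If $\eta$ is small enough, the set $\Sigma$ in~\eqref{eq:model} is a model with the following properties.
\begin{enumerate}
\item[(i)] A Gaussian $2\times n$ matrix is bi-Lipschitz on $\Sigma$ with probability at least $1-\eps$.
\item[(ii)] There is a norm $R_0$ with $A^{NU}_{\Sigma,3}(R_0)\ge1-\eps$.
\item[(iii)] For every $R\in\sC$ and every $m<n$, we have $A^U_{\Sigma,m}(R)=0$. Moreover, no pair $(M,R)\in\bR^{m\times n}\times\sC$ is stable on $\Sigma$.
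\end{enumerate}
In particular, $\sup_{\sC}A^{NU}_\Sigma\ge1-\eps$ and $\sup_{\sC}A^U_\Sigma=0$.
\end{theorem}

The second statement in (iii) also covers regularizers that are designed with full knowledge of $M$.

\begin{remark}\label{rem:reg}
The regularity of $F$ cannot be raised to $C^{1,1}$. Suppose that $F$ is any $C^{1,1}$ map supported in $[0,1]$ with small $C^1$ norm. Then $\Sigma$ is the graph over $V$ of a homogeneous map that is $C^{1,1}$ on the unit circle. Each coordinate of this map becomes convex after adding a large multiple of $\|\cdot\|$. The projection onto $V$ thus has a delta-convex decoder, and $A^U_{\Sigma,2}(R)>0$ for some $R\in\sC$.
\end{remark}

\section{Compliance measures and symmetries}\label{sec:sym}
For a dictionary $a_1,\dots,a_N$ spanning $\bR^n$, the 1-sparse model is $\Sigma=\bigcup_j\bR a_j$. Its weighted $\ell^1$-norms are the synthesis norms (see, e.g.,~\cite{MBKW})
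\begin{equation}
 \|x\|_w:=\min\Big\{\sum_jw_j|c_j|: x=\sum_jc_ja_j\Big\},\qquad w_j>0.
\end{equation}
We write $\|\cdot\|_{\mathbf 1}$ when all the weights equal 1. The dictionary is \emph{cyclic} if it is the orbit of one vector under a finite cyclic group of linear isometries. The canonical basis of $\bR^3$, which is the case treated in~\cite{TV}, is cyclic.

\subsection{Non-uniform and RIP compliance}
For these measures, the symmetry heuristic is valid in general.

\begin{proposition}\label{prop:sym}
Let $G$ be a compact group of linear isometries preserving a model $\Sigma$.
\begin{enumerate}
\item[(i)] For every $R\in\sC$ there is a $G$-invariant norm $\nu$ such that $A^{NU}_{\Sigma,m}(\nu)\ge A^{NU}_{\Sigma,m}(R)$ for all $m$, and $\delta^{sharp}_\Sigma(\nu)\ge\delta^{sharp}_\Sigma(R)$.
\item[(ii)] Suppose that $\Sigma$ is the 1-sparse model of a spanning dictionary that is one orbit of $G$. Then $\sT_{\|\cdot\|_{\mathbf 1}}(\Sigma)\subset\sT_R(\Sigma)$ for every $G$-invariant $R\in\sC$. Moreover, $\|\cdot\|_{\mathbf 1}$ maximizes $\delta^{sharp}_\Sigma$ and every $A^{NU}_{\Sigma,m}$ over $\sC$.
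\end{enumerate}
\end{proposition}

\subsection{Uniform compliance}
For uniform recovery, the heuristic can fail by the largest possible order of magnitude.

\begin{theorem}\label{th:sym}
There is an absolute constant $c>0$ such that the following holds. For every odd $n\ge5$ and $0<\eps<1$, there are a cyclic dictionary spanning $\bR^n$, with group $G$ and 1-sparse model $\Sigma$, and weights $w_j\in[1,1+\eps]$ such that:
\begin{enumerate}
\item[(i)] $A^U_{\Sigma,4}(\|\cdot\|_w)\ge1-\eps$ and $A^{NU}_{\Sigma,4}(\|\cdot\|_{\mathbf 1})\ge1-\eps$;
\item[(ii)] every $G$-invariant $R\in\sC$ satisfies $A^U_{\Sigma,m}(R)\le4e^{-cn}$ for all $m\le cn$;
\item[(iii)] if $n=5$, every $G$-invariant $R\in\sC$ satisfies $A^U_\Sigma(R)\le\eps$.
\end{enumerate}
\end{theorem}

For $n=5$, the 1-norm thus maximizes $A^{NU}_\Sigma$ and $\delta^{sharp}_\Sigma$ over all of $\sC$, and yet
\[
 A^U_\Sigma(\|\cdot\|_{\mathbf 1})\le\eps,\qquad A^U_\Sigma(\|\cdot\|_w)\ge1-\eps.
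\]

The dictionary is a regular polygon with a small zigzag whose direction turns slowly. With equal weights, each descent cone contains a second difference of the atoms. This vector points nearly along the zigzag, and it sweeps a large set as the atom varies. Weights that increase along the polygon cut it open, so that each atom behaves like the endpoint of an arc. The zigzag then matters only near the cut, where its direction is almost constant.

\begin{remark}
For $\eps\le1/2$, any dictionary satisfying (i) and (ii) has exponentially many atoms. Splitting $M$ into blocks of four rows and taking a union bound gives $1-A^U_{\Sigma,m}(\|\cdot\|_{\mathbf 1})\le N\eps^{\lfloor m/4\rfloor}$.
\end{remark}

\section{Discussion and future work}
The agreement between uniform and non-uniform compliance found in~\cite{TV} does not extend to general models. The optimal values can be at opposite ends of $[0,1]$. Even for 1-sparse signals with a transitive symmetry group, a maximizer of the non-uniform measure can have almost zero uniform compliance. A search for optimal regularizers may be limited to invariant ones for $A^{NU}_\Sigma$ and $\delta^{sharp}_\Sigma$, but not for $A^U_\Sigma$.

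Both examples rely on structure at very fine scales. The first is an infinite union of lines, and the second is a highly coherent dictionary. They give no information on sparse vectors in an orthonormal basis. It would be useful to know which incoherence assumptions make invariant regularizers nearly optimal for $A^U_\Sigma$. We have not determined the best constant $c$ in Theorem~\ref{th:sym}, and we prove its part (iii) only for $n=5$. Finally, Theorem~\ref{th:dc} is qualitative. A quantitative version could lead to estimates of $\sup_\sC A^U_\Sigma$ for specific models.

\section{Annex}

\subsection{Common tools}
The first lemma is an invariant version of the reduction to a level set in~\cite[Lemma~2.1]{TG} and~\cite[Lemma~4]{TGV}.

\begin{lemma}\label{lem:level}
Let $R\in\sC$, and let $G$ be a compact group of linear isometries. There is a $G$-invariant norm $\nu$ such that, whenever $\nu(x)=1$, some $g\in G\cup-G$ satisfies
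\[
 R(gx)=R(0)+1\qquad\text{and}\qquad \sT_\nu(x)\subset g^{-1}\sT_R(gx).
\]
If $R$ is $G$-invariant, in particular if $G=\{I\}$, then $\sT_\nu(\Sigma)\subset\sT_R(\Sigma)$ for every model $\Sigma$.
\end{lemma}

\begin{proof}
The function $\bar R(u)=\max_{g\in G\cup-G}R(gu)$ is finite, convex, coercive, even and $G$-invariant. Hence $\{\bar R\le R(0)+1\}$ is the unit ball of an invariant norm $\nu$. If $\nu(x)=1$, then $\bar R(x)=R(0)+1$. Let $g$ attain this maximum. Then $\nu(x+z)\le1$ implies $R(gx+gz)\le R(gx)$, which gives the inclusion.

If $R$ is invariant, $g^{-1}\sT_R(gx)$ is $\sT_R(x)$ or $\sT_R(-x)$. To conclude, note that $\sT_\nu(0)=\{0\}$ and $\sT_\nu(tx)=\sT_\nu(x)$ for $t\ne0$.
\end{proof}

The second lemma is the standard dual certificate argument.

\begin{lemma}\label{lem:cert}
Let $\sA\subset\bR^n$ be compact, symmetric and spanning, and let $R$ be the norm with unit ball $\conv\sA$. Let $x\in\sA$. Suppose that $\xi\in\range M^T$ satisfies $\ip{\xi}{x}=1$ and $\ip{\xi}{x'}<1$ for all $x'\in\sA\setminus\{x\}$. Then every multiple of $x$ is recovered.
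\end{lemma}

\begin{proof}
If $Mu=Mx$ and $R(u)\le R(x)$, then $u\in\conv\sA$ and $\ip{\xi}{u}=1$. This forces $u=x$. Multiples follow by homogeneity.
\end{proof}

\begin{lemma}\label{lem:lift}
For all $n$ and $\eps>0$ there is $K=K(n,\eps)\ge1$ with the following property. Let $E\subset\bR^n$ be a subspace of dimension $m\ge1$, and let $M$ be a Gaussian $m\times n$ matrix. With probability at least $1-\eps$,
\begin{equation}\label{eq:good}
 \|M\|\,\|u\|\le K\|Mu\|\quad\text{for all }u\in E,\qquad M\ne0.
\end{equation}
On this event, every unit vector $\ell\in E$ has a \emph{lift}: a vector $\xi\in\range M^T$ with $\|\xi\|\le K$ whose orthogonal projection on $E$ is $\ell$.
\end{lemma}

\begin{proof}
The restriction $M_E$ of $M$ to $E$ is almost surely invertible. By rotation invariance, the law of $\|M\|\,\|M_E^{-1}\|$ depends only on $m$ and $n$. This gives $K$. For the lift, take $\xi=M^T(M_E^T)^{-1}\ell$.
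\end{proof}

\subsection{Proofs for Section~\ref{sec:dc}}

\begin{proof}[Proof of Theorem~\ref{th:dc}(i)]
Suppose that $(M,R)$ is stable with constant $L$. By Lemma~\ref{lem:level}, we may replace $R$ by a norm $\nu$. Let $x\in\Sigma$ and $z\in\ker M\setminus\{0\}$. Stability gives $\nu(x+z)>\nu(x)$. Put
\[
 z'=\frac{\nu(x)}{\nu(x+z)}(x+z)-x.
\]
Then $z'\in\sT_\nu(x)$ and $\nu(z-z')=\nu(x+z)-\nu(x)$. Since $\|z'\|\le L\|M(z'-z)\|$, we have $\|z\|\le(1+L\|M\|)\|z-z'\|$. By equivalence of norms, there is $\kappa>0$ such that $\nu\ge\kappa\|\cdot\|$ and
\begin{equation}\label{eq:kink}
 \nu(x+z)\ge\nu(x)+\kappa\|z\|\qquad(x\in\Sigma,\ z\in\ker M).
\end{equation}
For $\|\ell\|\le\kappa$ and $y\in\range M$, let
\[
 \varphi_\ell(y)=\inf\{\nu(u)+\ip{\ell}{u}: Mu=y\}.
\]
This function is convex, non-negative and finite. Extend it to $\bR^m$ by composing with the orthogonal projection onto $\range M$. By~\eqref{eq:kink}, $\varphi_\ell(Mx)=\nu(x)+\ip{\ell}{x}$ for $x\in\Sigma$. The functions $\Delta_i=(\varphi_{\kappa e_i}-\varphi_0)/\kappa$ are therefore the coordinates of a delta-convex decoder.

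Conversely, let $\Delta$ be a decoder with $\Delta_i=\varphi_i-\psi_i$, where $\varphi_i$ and $\psi_i$ are convex. Put $\Phi(y)=\|y\|^2+\sum_i(\varphi_i+\psi_i)(y)$ and
\begin{align*}
 R(u)&=\sum_i|u_i-\Delta_i(Mu)|+\Phi(Mu)\\
 &=\|Mu\|^2+\sum_i\max\{u_i+2\psi_i(Mu),\,2\varphi_i(Mu)-u_i\}.
\end{align*}
The second expression shows that $R$ is convex. Convex functions have affine minorants, so $\Phi$ is coercive. By the first expression, $Mu$ and $u-\Delta(Mu)$ are bounded on each sublevel set of $R$. Hence $R\in\sC$.

Let $x\in\Sigma$ satisfy $R(x)=R(0)+1$, and let $R(x+z)\le R(x)$. Using $x=\Delta(Mx)$, we get
\[
 \big\|z-\big(\Delta(Mx+Mz)-\Delta(Mx)\big)\big\|\le\Phi(Mx)-\Phi(Mx+Mz).
\]
Both $\Delta$ and $\Phi$ are Lipschitz on the compact set $M\{R\le R(0)+1\}$. Thus $\|z\|\le L\|Mz\|$, with $L$ independent of $x$ and $z$. Lemma~\ref{lem:level} with $G=\{I\}$ now gives a norm $\nu$ such that $(M,\nu)$ is stable.
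\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dc}(ii)]
If some $M$ has a delta-convex decoder, part (i) gives a stable pair $(M,R)$. Stability is open in $M$, so $A^U_{\Sigma,m}(R)>0$.

Conversely, suppose that $A^U_{\Sigma,m}(R)>0$. By Lemma~\ref{lem:level}, we may replace $R$ by a norm $\nu$. Scale it so that its unit ball lies between the Euclidean balls $B(0,r)$ and $B(0,1)$, for some $r>0$. The set $\mathcal E$ of matrices of rank $m$ whose kernel meets $\sT_\nu(\Sigma)$ only at 0 has positive Lebesgue measure. Let $M\in\mathcal E$ be a Lebesgue density point of $\mathcal E$, and let $\sigma>0$ be its $m$-th singular value. By part (i), it suffices to show that $(M,\nu)$ is stable.

Suppose it is not. By compactness, some unit vector $z\in\ker M$ lies in the closure of $\sT_\nu(\Sigma)$. Let $\delta>0$ be small. After changing the sign of $z$ if needed, there are $x\in\Sigma$ with $\nu(x)=1$ and $z'\in\sD_\nu(x)$ with $\|z'-z\|\le\delta$. The convex cone $\sD_\nu(x)$ contains $B(-x,r)$. It therefore contains $B(u,r\delta)$, where $u=z'-\delta x$ and $\|u-z\|\le2\delta$.

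The matrix $M_\delta=M-Muu^T/\|u\|^2$ annihilates $u$, and $\|M_\delta-M\|\le4\|M\|\delta$ for small $\delta$. Let $\|M'-M_\delta\|\le r\sigma\delta/8$. For small $\delta$, the $m$-th singular value of $M'$ is at least $\sigma/2$ and $\|u\|\le2$. Hence
\[
 \mathrm{dist}(u,\ker M')\le\frac{2}{\sigma}\|M'u\|\le\frac{r\delta}{2}.
\]
So $\ker M'$ contains a non-zero vector of $\sD_\nu(x)$, and $M'\notin\mathcal E$. For every small $\delta$, the complement of $\mathcal E$ thus contains a ball of radius $r\sigma\delta/8$ at distance $O(\delta)$ from $M$. This contradicts the choice of $M$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:gap}}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
The positive constants $C$ and $c_0$ below depend only on $\chi$. Let $K=K(n,\eps)$, and let $\Pi$ be the orthogonal projection onto $V$. Define $f:V\to\bR^n$ by $f(se_1+ste_2)=sF(t)$ and $f(se_2)=0$, so that
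\[
 \Sigma=\{b+f(b): b\in V\}.
\]
The map $f$ is continuous, and it is $C^1$ away from the origin. Its partial derivatives are $F(t)-tF'(t)$ and $F'(t)$, and they vanish unless $t\in[0,1]$. So $f$ is $C\eta$-Lipschitz. We require $C\eta\le1/(2K)\le1/2$. Then $\Sigma$ is closed, and for $x=b+f(b)$ and $x'=b'+f(b')$,
\begin{equation}\label{eq:bilip}
 \tfrac12\|b-b'\|\le\|\Pi x-\Pi x'\|\le\|x-x'\|\le\tfrac32\|b-b'\|.
\end{equation}
The span of $\Sigma$ contains $V$ and every $v_k$, so it is $\bR^n$.

\emph{Part (i).} On the event~\eqref{eq:good} for $E=V$,
\[
 \|Mx-Mx'\|\ge\Big(\frac1K-C\eta\Big)\|M\|\,\|b-b'\|\ge\frac{\|M\|}{3K}\|x-x'\|.
\]

\emph{Part (ii).} The set $\sA=\{x\in\Sigma:\|\Pi x\|=1\}$ is compact, symmetric and spanning. Let $R_0$ be the norm with unit ball $\conv\sA$. The intervals $J_k=[\frac34 2^{-k},\frac32 2^{-k})$ are disjoint, and $I_k$ is at distance $2^{-k}/4$ from the complement of $J_k$.

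Fix $x=b+f(b)\in\sA$, and let $t\in\bR\cup\{\infty\}$ be the slope of $b$. Choose $k$ with $t\in J_k$, or $k=1$ if there is none. Then $x$ belongs to the three-dimensional space $E=V+\bR v_k$. With probability at least $1-\eps$, a Gaussian $3\times n$ matrix provides a lift $\xi$ of $\Pi x\in E$. We have $\ip{\xi}{x}=1$. Let $x'=b'+f(b')\in\sA\setminus\{x\}$.

If $x'\in E$, then $\ip{\xi}{x'}=\ip{\Pi x}{\Pi x'}<1$, because $\Pi x$ and $\Pi x'$ are distinct unit vectors.

If $x'\notin E$, the slope of $b'$ lies in some $I_l$ with $l\ne k$. Since $t\notin J_l$, the lines $\bR b$ and $\bR b'$ make an angle at least a constant times $2^{-l}$. By~\eqref{eq:bilip}, we have $\frac23\le\|b'\|\le2$ and then $\|\Pi x-\Pi x'\|\ge c_02^{-l}$. Also $\|x'-\Pi x'\|\le\|f(b')\|\le C\eta8^{-l}$. Therefore
\[
 \ip{\xi}{x'}=\ip{\Pi x}{\Pi x'}+\ip{\xi}{x'-\Pi x'}\le1-\tfrac12c_0^24^{-l}+CK\eta8^{-l}<1,
\]
provided that $CK\eta\le c_0^2/2$. By Lemma~\ref{lem:cert}, every multiple of $x$ is recovered.

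\emph{Part (iii).} Suppose that $(M,R)$ is stable and $m<n$. Choose $v_k$ so close to a unit vector of $\ker M$ that $(M',R)$ is still stable, where $M'=M-Mv_kv_k^T$. By Theorem~\ref{th:dc}(i), $M'$ has a delta-convex decoder $\Delta$. For $t\in I_k$, we have $F(t)\in\bR v_k\subset\ker M'$, so
\[
 e_1+te_2+F(t)=\Delta\big(M'(e_1+te_2)\big).
\]
On $I_k$, each coordinate of $F$ thus agrees with a difference of two convex functions on $\bR$. Hence $F'$ has bounded variation on $I_k$, which contradicts the choice of $\chi$. No pair is therefore stable. By the two parts of Theorem~\ref{th:dc}, $A^U_{\Sigma,m}(R)=0$ for every $R\in\sC$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sym}}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Let $\nu$ be given by Lemma~\ref{lem:level}. For $x\in\Sigma$ with $\nu(x)=1$, there is an isometry $g$ preserving $\Sigma$ with $\sT_\nu(x)\subset g^{-1}\sT_R(gx)$. If $(M,\nu)$ fails to recover $x$, then $(Mg^{-1},R)$ fails to recover $gx$. The map $M\mapsto Mg^{-1}$ preserves both the Gaussian law and $\delta(M)$. This proves (i).

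In the setting of (ii), an invariant norm $\nu$ takes the same value on all atoms, which we scale to 1. Then $\nu\le\|\cdot\|_{\mathbf 1}$, with equality on $\Sigma$. Hence $\sT_{\|\cdot\|_{\mathbf 1}}(x)\subset\sT_\nu(x)$ for all $x\in\Sigma$. The two claims follow from Lemma~\ref{lem:level} and from (i).
\end{proof}

\subsubsection{The dictionary.}
Write $n=2p+3$ and identify $\bR^n$ with $\bR\times\bC\times\bC^p$, with the real inner product. Let $h=p^{-1/2}(1,\dots,1)\in\bC^p$. The parameters are chosen in the following order.
\begin{itemize}
\item Let $K=K(n,\eps)$ and $\Lambda\ge20$. If $p=1$, take $\Lambda$ so large that a uniform unit vector $(z_0,z_1,z_2)$ satisfies $|z_1|>14|z_2|/\Lambda$ with probability greater than $1-\eps$. Let $S=\lceil K\Lambda\rceil$.
\item Choose $\phi_1,\dots,\phi_p\in(0,1/(SK\Lambda))$ such that $1,\phi_1/\pi,\dots,\phi_p/\pi$ are linearly independent over $\mathbb Q$. Let $U=-\mathrm{diag}(e^{\ii\phi_l})$. By Kronecker's theorem, $\{U^t: t\ge1\}$ is dense in the group of diagonal unitary matrices.
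\item Let $N>2S$ be a large even integer. Let $\phi_l^N$ be a multiple of $2\pi/N$ nearest to $\phi_l$, and let $U_N=-\mathrm{diag}(e^{\ii\phi^N_l})$. For large $N$, we still have $0<\phi_l^N<1/(SK\Lambda)$.
\item Let $Q=10KN^2$, let $\omega_j=\eps Q^{j-N-1}$ for $1\le j\le N$, and let $H=N+K+6K/\omega_1$.
\end{itemize}
The isometry $g=\mathrm{diag}(1,e^{2\pi\ii/N},U_N)$ generates a cyclic group $G$ of order $N$. With $\theta_j=2\pi j/N$, the atoms and weights are
\begin{equation}\label{eq:atoms}
 a_j=g^ja_0=\big(H,\ e^{\ii\theta_j},\ \Lambda N^{-2}U_N^jh\big),\qquad w_j=1+\omega_j\qquad(1\le j\le N).
\end{equation}
The formula for $a_j$ is used for all integers $j$, and it is $N$-periodic.

\subsubsection{Equal weights.}
Let $\sD_N$ be the convex cone generated by $-a_0$ and all the vectors $a_t-a_0$. As $N\to\infty$,
\begin{gather*}
 -a_0/H\to(-1,0,0),\qquad \tfrac{N}{2\pi}(a_{\pm1}-a_0)\to(0,\pm\ii,0),\\
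 N^2\big[(a_t-a_0)+t(a_{-1}-a_0)\big]\to d_t:=\big(0,\ -2\pi^2(t^2+t),\ \Lambda[U^t-I+t(U^{-1}-I)]h\big)
\end{gather*}
for each fixed integer $t\ge1$. Let $\sD$ be the set of finite non-negative combinations of these limits. Let $\bT$ be the torus of all maps $\mathrm{diag}(1,\zeta_0,\dots,\zeta_p)$ with $|\zeta_l|=1$, and put $\Omega=\bT\cdot\inter\sD$.

\begin{lemma}\label{lem:limit}
The cone $\sD$ has non-empty interior. Its closure contains
\[
 W=\big\{(z_0,z_1,-sh'): z_0<0,\ s>0,\ \mathrm{Re}\,z_1<-\pi^2s/\Lambda\big\},
\]
where $h'_l=p^{-1/2}\cos^2(\phi_l/2)\in p^{-1/2}[\frac34,1]$. For every compact $Z\subset\Omega$ and all large even $N$, the atoms span $\bR^n$ and $Z\subset\sT_{\|\cdot\|_{\mathbf 1}}(\Sigma)$.
\end{lemma}

\begin{proof}
Let $(u_0,u_1,u_2)$ be orthogonal to $\sD$. Then $u_0=0$ and $u_1$ is real. In the inner product with $d_t$, the term of order $t^2$ gives $u_1=0$, and the term of order $t$ then gives $\ip{u_2}{(U^{-1}-I)h}=0$. So $\ip{u_2}{U^th}$ does not depend on $t$. By density of the powers of $U$, this forces $u_2=0$. Thus $\sD$ spans $\bR^n$ and has non-empty interior. The statement on $W$ follows from
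\[
 d_t/t^2\to(0,-2\pi^2,0),\qquad d_1/(4\Lambda)=(0,-\pi^2/\Lambda,-h').
\]

Every $q\in\inter\sD$ is interior to a simplex with vertices in $\sD$. Each vertex is a limit of points of $\sD_N$. Hence a fixed ball around $q$ lies in $\sD_N$ for all large $N$. In particular, the atoms span $\bR^n$. Since $\|\cdot\|_{\mathbf 1}$ is constant on the atoms, $g^j\sD_N\subset\sT_{\|\cdot\|_{\mathbf 1}}(a_j)$ for all $j$.

Next, $G$ becomes dense in $\bT$ as $N\to\infty$. Indeed, given $\delta>0$, choose $J$ such that $U,\dots,U^J$ are $\delta$-dense among diagonal unitary matrices. For large $N$ and every $j$, the matrices $U_N^{j+1},\dots,U_N^{j+J}$ are then $2\delta$-dense. The corresponding angles are within $2\pi J/N$ of $\theta_j$.

Now let $z=\tau q$ with $\tau\in\bT$ and $q\in\inter\sD$. Approximating $\tau$ by a power of $g$ shows that a fixed neighbourhood of $z$ lies in $\bigcup_jg^j\sD_N$ for all large $N$. Finitely many such neighbourhoods cover $Z$.
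\end{proof}

\begin{lemma}\label{lem:torus}
There is an absolute $c_1>0$ with the following property. Let $q=(q_0,q_1,q_2)$ satisfy $q_0^2+|q_1|^2\le1$ and $r_l:=\sqrt p\,|q_{2,l}|\in[\frac12,2]$ for all $l$. If $m\le c_1p$, the kernel of a Gaussian $m\times n$ matrix meets $\bT q$ with probability at least $1-4e^{-c_1p}$.
\end{lemma}

\begin{proof}
Let $\rho=1/24$. For $s\in[-\rho,\rho]^p$, let $z(s)\in\bT q$ have first coordinates $q_0,q_1$ and last coordinates $p^{-1/2}\big(\sqrt{r_l^2-s_l^2}+\ii s_l\big)$. Let $M_1$ and $M_2$ be the $m\times p$ blocks of $M$ that act on the real and imaginary parts of $\bC^p$. Then
\[
 \sqrt p\,Mz(s)=b(s)+M_2s,\qquad b(s):=\sqrt p\,Mz(0)+M_1e(s),
\]
where $e_l(s)=\sqrt{r_l^2-s_l^2}-r_l$ satisfies $|e_l(s)|\le2\rho^2$.

For small $c_1$, the following bounds hold together with probability at least $1-4e^{-c_1p}$:
\[
 \|M_1\|,\|M_2\|\le3\sqrt p,\qquad \|Mz(0)\|\le\frac{\rho\sqrt p}{4},\qquad
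 \sum_l|(M_2^T\lambda)_l|\ge\frac p2\|\lambda\|\quad(\lambda\in\bR^m).
\]
The first three follow from the standard Gaussian tail bounds~\cite[Chapters~8 and~9]{FR}, since $\|z(0)\|\le3$. For the last, fix a unit vector $\lambda$. The sum is a $\sqrt p$-Lipschitz function of a standard Gaussian vector and has mean $\sqrt{2/\pi}\,p$. It is therefore at least $0.7p$ except with probability $e^{-p/250}$. Take a union bound over a $\frac1{15}$-net of the sphere with at most $31^m$ points. Passing from the net to the sphere loses at most $\sqrt p\,\|M_2\|/15\le0.2p$.

Under these bounds, $\|b(s)\|\le\rho p/4+6\rho^2p=\rho p/2$. Comparing support functions shows that $M_2[-\rho,\rho]^p$ contains the ball $B(0,\rho p/2)$. The correspondence
\[
 s\mapsto\{s'\in[-\rho,\rho]^p: M_2s'=-b(s)\}
\]
thus has non-empty convex values and a closed graph. By Kakutani's theorem~\cite{Kakutani}, it has a fixed point $s$. For this point, $Mz(s)=0$.
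\end{proof}

\subsubsection{Increasing weights.}

\begin{lemma}\label{lem:weights}
Let $N$ be large, and let $M\in\bR^{4\times n}$ satisfy~\eqref{eq:good} for $E=\bR\times\bC\times\bR h$. Then $\|\cdot\|_w$ recovers every element of $\Sigma$.
\end{lemma}

\begin{proof}
Fix $1\le j\le N$. We first find a lift $\xi_j$ of a unit vector of $\{0\}\times\bC\times\{0\}$ such that
\begin{equation}\label{eq:order}
 \ip{\xi_j}{a_j-a_k}\ge N^{-2}\qquad(1\le k<j).
\end{equation}

\emph{Away from the cut: $j\le N-S$.} Let $\beta=\pi S/(2N)$, and let $\xi_j$ lift $(0,e^{\ii(\theta_j+\beta)},0)$. The angle $s=\theta_j-\theta_k$ lies in $[2\pi/N,2\pi-4\beta]$. The factor $\bC$ contributes to~\eqref{eq:order} the amount
\[
 \cos\beta-\cos(s+\beta)=2\sin\frac s2\,\sin\Big(\frac s2+\beta\Big)\ge2\sin\frac\pi N\,\sin\beta\ge\frac{4S}{N^2}.
\]
The factor $\bC^p$ contributes at most $2K\Lambda/N^2\le2S/N^2$ in absolute value. This gives~\eqref{eq:order}.

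\emph{Near the cut: $j>N-S$.} Let $\xi_j$ lift $(0,e^{\ii\theta_j},0)$. Put $j'=j-N$, so that $|j'|<S$, and write $k\equiv j'+t\pmod N$ with $1\le|t|\le N/2$. The factor $\bC$ contributes $1-\cos(2\pi t/N)\ge8t^2/N^2$. The vector $\xi_j$ is orthogonal to $(0,0,h)$, and for every integer $r$,
\[
 \|U_N^rh-(-1)^rh\|\le\frac{|r|}{SK\Lambda}.
\]
Applying this with $r=j'$ and $r=j'+t$ shows that the factor $\bC^p$ contributes at most $(2S+|t|)/(SN^2)\le3|t|/N^2$ in absolute value. This gives~\eqref{eq:order} again.

\emph{The certificate.} Let $\xi_0$ lift $(1,0,0)$. Since $N^2\ge\Lambda$, for every $k$ we have $\ip{\xi_0}{a_k}=H+b_k$ with $|b_k|\le K$, and $|\ip{\xi_j}{a_k}|\le2K$. Set
\[
 \xi=\mu\xi_0+2N^2\omega_j\xi_j,
\]
where $\mu$ is chosen so that $\ip{\xi}{a_j}=w_j$. As $\omega_j\le1/Q$, we have $|\mu|\le3/(H-K)$. The choice of $H$ then gives $|\mu(b_k-b_j)|\le\omega_1$. Now
\[
 \ip{\xi}{a_k}=1+\omega_j-2N^2\omega_j\ip{\xi_j}{a_j-a_k}+\mu(b_k-b_j).
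\]
For $k<j$, this is at most $1-\omega_j+\omega_1\le1<w_k$, by~\eqref{eq:order}. For $k>j$, it is at most $1+(2+8KN^2)\omega_j<1+Q\omega_j\le w_k$. In both cases it is at least $1-8KN^2\omega_j>0$. Hence $|\ip{\xi}{a_k}|<w_k$ for all $k\ne j$. Lemma~\ref{lem:cert}, applied to $\sA=\{\pm a_k/w_k\}$, shows that every multiple of $a_j$ is recovered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sym}]
We use the dictionary~\eqref{eq:atoms}, with $N$ large enough for the finitely many applications of Lemma~\ref{lem:limit} below.

\emph{Part (i).} Lemmas~\ref{lem:lift} and~\ref{lem:weights} give $A^U_{\Sigma,4}(\|\cdot\|_w)\ge1-\eps$. By Proposition~\ref{prop:sym}(ii),
\[
 A^{NU}_{\Sigma,4}(\|\cdot\|_{\mathbf 1})\ge A^{NU}_{\Sigma,4}(\|\cdot\|_w)\ge1-\eps.
\]
By the same proposition, it suffices to prove (ii) and (iii) for $R=\|\cdot\|_{\mathbf 1}$.

\emph{Part (ii).} The point $(0,-\pi^2/\Lambda,-h')$ lies in $\sD$, and $\pi^2/\Lambda<1/2$. Any $q\in\inter\sD$ close enough to it satisfies the assumptions of Lemma~\ref{lem:torus}. The orbit $\bT q$ is a compact subset of $\Omega$ that does not contain 0. By Lemma~\ref{lem:limit}, it lies in $\sT_{\|\cdot\|_{\mathbf 1}}(\Sigma)$ for large $N$. Since $p\ge n/5$, Lemma~\ref{lem:torus} gives (ii) with $c=c_1/5$.

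\emph{Part (iii).} Here $p=1$. We claim that $\Omega$ contains every $z=(z_0,z_1,z_2)$ with
\begin{equation}\label{eq:most}
 z_0<0,\qquad z_2\ne0,\qquad |z_1|>14|z_2|/\Lambda.
\end{equation}
Since $\Omega$ is $\bT$-invariant, we may assume that $z_1$ and $z_2$ are negative real numbers. Then $z\in W$, because $\pi^2/h'\le4\pi^2/3<14$. Fix $q=(q_0,q_1,q_2)\in\inter\sD$. For small $\delta>0$, rotate $z_2$ by an angle $O(\delta)$ so that its imaginary part becomes $\delta\,\mathrm{Im}\,q_2$. Call the resulting point $z^\delta\in\bT z$. The last coordinate of $z^\delta-\delta q$ is real, and the inequalities that define $W$ are strict. So $z^\delta-\delta q\in W$ for small $\delta$, and
\[
 z^\delta\in\overline{\sD}+\inter\sD\subset\inter\sD.
\]
This proves the claim.

By the choice of $\Lambda$, there is a compact set $Z$ of unit vectors satisfying~\eqref{eq:most} such that $Z\cup-Z$ has normalized measure at least $1-\eps$. For large $N$, Lemma~\ref{lem:limit} gives $Z\cup-Z\subset\sT_{\|\cdot\|_{\mathbf 1}}(\Sigma)$. Hence $A^U_\Sigma(\|\cdot\|_{\mathbf 1})\le\eps$.
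\end{proof}

\end{document}
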